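# Learning Human-AI Teams from Confounded Logs: The Exact Value of Second Opinions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deferring to a human is most useful when the human knows something the AI does not. That same knowledge confounds the logs from which a human-AI team is learned. We determine how much of the resulting loss can be recovered by asking other workers what they would have decided on the logged instances. Our benchmark is an oracle that observes the private information and the true decision probabilities. With $m$ actions, an average of $m$ second opinions per instance brings the minimax regret within a factor $\sqrt2$ of the oracle's. This holds for every human behavior profile, every class of teams, and every sample size, for rewards with bounded second moments and without overlap. No adaptive use of the same budget guarantees a smaller factor. For a budget of $q$ opinions per instance, the square of the optimal factor is $1+\Theta(m/q)$, and we identify its leading constant as $q$ grows. With bounded rewards and integrable inverse propensities, a method that knows nothing about human behavior is asymptotically within a factor 6 of the oracle. In contrast, any fixed cap on the opinions per instance leaves a regret that never vanishes.

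## 1. Introduction

Organizations keep people in their decision processes largely because people notice what the database omits. A service agent hears a customer's frustration, and a loan officer reads the whole application file. A deferral system should route to people the instances on which this information matters and automate the rest.

Gao, Saar-Tsechansky, and De-Arteaga (2023) showed how to learn the router and the AI policy of such a system jointly from logged human decisions. Their regret guarantee requires unconfoundedness, overlap, and sufficiently accurate models of human behavior and rewards. Unconfoundedness excludes the situation just described: under it, a human can never outperform the best function of the recorded covariates. Without it, the logs generally do not identify the best team.

Deferral offers a way out that most off-policy problems lack. The policy that produced the logs is a workforce, and the deferral framework already presumes that this workforce stays available and behaves as before. We cannot read its decision probabilities, but we can sample from them.

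For example, suppose an agent answered a complaint with a refund. We replay the call to other agents, hiding the decision and its outcome, until one of them also chooses a refund. The number of agents asked is an unbiased estimate of the inverse probability of a refund, given everything on the call. Unusual decisions take many opinions, but they are correspondingly rare in the log. With two actions, the average is at most two opinions per instance.

This estimate of a reciprocal is classical. It does not tell us how close one can come to the *best possible* learner with access to the private information, or whether the opinions could be spent better. **To our knowledge, this paper gives the first sharp answer to these questions.** Our contributions are as follows.

- We show that second opinions allow a learner to simulate exactly the data of an oracle that sees the confounders, with all team values rescaled by a constant. Every oracle algorithm can therefore be run, and its worst-case regret grows by at most $\sqrt2$.
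- We prove a matching lower bound over all adaptive ways of collecting opinions, and we characterize the trade-off at other budgets (Theorem 1).
- We give a model-free method that is asymptotically within a universal constant of the oracle for each behavior profile and each class of teams, under standard conditions (Theorem 2).
- We compute the limiting regret of panels of bounded size, which shows that sequential collection is essential (Theorem 3).

## 2. Background

Section 2.1 reviews deferral with logged decisions. Section 2.2 reviews the statistical ideas on which we build.

### 2.1. Deferral Collaboration

Learning to defer was first studied with observed labels (Madras et al. 2018, Wilder et al. 2020). Gao et al. (2023) treat unconfounded logged decisions, using the doubly robust analysis of Zhou et al. (2023).

The closest work on confounded deferral is Gao and Yin (2023). Following Kallus and Zhou (2021), they bound the strength of confounding and guarantee improvement over a baseline. Because team values remain only partially identified, such guarantees do not imply vanishing regret against the best team. We collect additional data, and in return we need no bound on confounding.

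### 2.2. Background on Hidden Confounding and Repeated Decisions

**Expert opinions and proxies.** Korn and Baumrind (1998) elicit several clinicians' preferences and estimate effects among the patients on whom they disagree. Opinions can also be viewed as proxies for a confounder. Proxy methods rely on completeness conditions or on a latent variable model (Miao et al. 2018, Bennett and Kallus 2019). These works do not study the optimal number of opinions.

**Inverse sampling.** Estimating a reciprocal probability by a waiting time is classical, and DeGroot (1959) studied its efficiency for a single coin. Neu and Bartók (2016) use it in online learning under the name geometric resampling. Lee and Weidner (2021) build bounds from polynomials in the propensity, using other units with the same covariates under unconfoundedness. Our Theorem 3 is related to their construction and uses the moment-matching technique of Wu and Yang (2019).

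**Minimax benchmarks.** Fixing the logging distribution and taking the worst case over rewards follows Wang et al. (2017). Ma et al. (2022) compare known and unknown logging policies through a ratio of minimax risks. Our lower bound combines the van Trees inequality (Gill and Levit 1995) with a high-dimensional argument in the style of Pinsker (1980).

## 3. Learning Complementary Policies with Second Opinions

Section 3.1 defines the problem, Section 3.2 constructs the estimators, and Section 3.3 states the regret guarantees. Proofs are in Appendix A.

### 3.1. Problem Statement

An instance has recorded covariates $X$, private information $U$, and potential rewards $Y(0),\dots,Y(m-1)$, where $m\ge2$. A human chooses an action $T$, which yields $Y=Y(T)$ at a cost $C$. Write $S=Y-C$ for the net reward of human handling. The cost may be random, and its distribution is unknown. The log consists of $n$ independent copies of $(X,T,Y,S)$. All spaces are standard Borel.

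A team $h=(\phi,\pi)\in\mathcal H=\Phi\times\Pi$ routes an instance to a human with probability $\phi(X)$ and otherwise draws an action from $\pi(\cdot\mid X)$. With $a_t(x)=(1-\phi(x))\pi(t\mid x)$, its value and regret are
$$
\theta(h)=\mathbb E\Big[\phi(X)S+\sum_t a_t(X)Y(t)\Big],\qquad R(h)=\sup_{h'\in\mathcal H}\theta(h')-\theta(h).
$$

Let $e_t=\mathbb P(T=t\mid X,U)$ and $e=(e_0,\dots,e_{m-1})$. This vector is unobserved. For any logged instance, the learner may request second opinions $T^{(1)},T^{(2)},\dots$. They are never implemented and produce no outcomes.

**Assumption 1 (Replicable Decisions).** *Given $(X,U)$, the action $T$ is independent of the potential rewards. Given $(X,U,T,S)$ and the potential rewards, the second opinions are independent draws from $e$.*

The first sentence is no restriction on its own, since $U$ may contain the potential rewards. The second is substantive. Both hold when:

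- the original worker and each reviewer are drawn independently from one pool;
- reviewers see the original material and answer as they would on a live instance;
- workers affect $Y$ only through their action.

In that case $U$ can be taken to include what each worker would decide, and $e_t$ is the share who would choose $t$. The workers may differ in skill and make arbitrarily correlated errors.

By iterated expectations, Assumption 1 remains true with $U$ replaced by $e$, as in Rosenbaum and Rubin (1983). We make this replacement and call the law $\nu$ of $(X,e)$ the *behavior profile*. Let $\mathcal P(\nu)$ contain all populations with profile $\nu$ that satisfy Assumption 1 and
$$
\mathbb E[Y(t)^2\mid X,e]\le1\ \text{ for all }t,\qquad \mathbb E[S^2\mid X,e,T]\le1. \tag{1}
$$

**Definition 1 (Minimax Regrets).** Consider $\inf_{\hat h}\sup_{P\in\mathcal P(\nu)}\mathbb E R(\hat h)$ over randomized learners with output in $\mathcal H$.

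- $R_n^{\rm or}(\nu,\mathcal H)$ is its value for *oracle* learners, which observe the log and the vector $e$ of every instance.
- $R_n^{q}(\nu,\mathcal H)$ is its value for learners that observe the log and request at most $qn$ opinions in expectation under every $P\in\mathcal P(\nu)$. Each request, and the decision to stop, may depend on the whole log and on all earlier answers.

Showing the oracle $U$ as well would not reduce its minimax regret, because $U$ may consist of $e$ alone. Both kinds of learner may depend on $\nu$. That knowledge does not remove confounding, as Section 4 shows, and Theorem 2 dispenses with it.

**Definition 2 (Price of Private Information).** $\rho_m(q)$ is the smallest constant such that
$$R_n^q(\nu,\mathcal H)\le\rho_m(q)\,R_n^{\rm or}(\nu,\mathcal H)$$
for all covariate spaces, all profiles $\nu$, all classes $\mathcal H$, and all $n\ge1$.

### 3.2. Developing Estimators from Second Opinions

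**Ask until someone agrees.** Let $N$ be the index of the first opinion equal to $T$. Given $(e,T)$, it is geometric with mean $1/e_T$ and second moment $(2-e_T)/e_T^2$. Its expected cost is
$$\mathbb E[N\mid e]=\sum_{t:e_t>0}e_t\cdot\frac1{e_t}\le m.$$

**Human-AI collaboration with second opinions (HAI-SO).** Define the score
$$G_h=\phi(X)S+a_T(X)\,N\,Y. \tag{2}$$
HAI-SO maximizes the sample average of $G_h$ jointly over routers and AI policies, to within $1/n$. It uses no behavior model and no reward model.

The count $N$ has a property stronger than unbiasedness. After thinning, its reciprocal is exactly a logged propensity.

**Proposition 1 (Exact Propensities).** *Replace each instance by one of the records*
$$(X,\ T,\ 1/(3N),\ Y),\qquad (X,\ \mathrm{human},\ 1/3,\ S),\qquad (X,\ \mathrm{discard}),$$
*chosen uniformly and independently. These records have the law of the (context, arm, propensity, reward) log of a stratified randomized experiment. In that experiment, $(X,Y(0),\dots,Y(m-1),S)$ has its true law. The arm is drawn from a random probability vector $p$, independently of these variables given $p$, and $\mathbb E[1/p_t\mid X,e]=6/e_t-3$.*

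Methods that need only the propensity of the chosen arm can thus be applied unchanged, with no knowledge of $\nu$.

**Other budgets.** A *weight rule* reads the indicators $\mathbb 1\{T^{(j)}=T\}$ sequentially, possibly uses independent coins, and stops with a number $W\ge0$. It has *inflation* $\kappa$ if, for every agreement probability $p\in(0,1]$,
$$\mathbb E_pW=1/p,\qquad p^2\,\mathbb E_pW^2\le\kappa.$$
It has *cost* $q$ if, given any $e$, it uses at most $q$ opinions in expectation.

**Lemma 1 (Weight Rules).** *The following (cost, inflation) pairs are attainable:*

1. *$(mr,\ 1+1/r)$ for integers $r\ge1$;*
2. *$(mf,\ 2/f)$ for $0<f\le1$;*
3. *$(2m-1,\ 3/2)$;*
4. *$((m-1)r+m+2\sqrt r,\ 1+1/r)$ for real $r\ge1$.*

### 3.3. Regret Guarantees

A variance calculation cannot bound $\rho_m(q)$. The variances may be infinite, and the best oracle learner may use the propensities to clip, trim, or pool observations in ways that depend on $\mathcal H$. We instead construct the oracle's input.

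For each instance, draw a synthetic vector $e'$ from the conditional law of $e$ given $(X,T,W)$. This law is determined by $\nu$ and the weight rule. Then set
$$Y'=\frac{e'_T\,W\,Y}{\sqrt\kappa},\qquad S'=\frac S{\sqrt\kappa}. \tag{3}$$
The vector $e'$ need not be close to $e$. The factor $e'_TW$ moves the discrepancy into the reward, where it adds variance but no bias.

**Lemma 2 (Exact Simulation).** *For every $P\in\mathcal P(\nu)$, there is $P'\in\mathcal P(\nu)$ such that $(X,e',T,Y',S')$ has the law of an oracle observation from $P'$, and $\theta_{P'}(h)=\theta_P(h)/\sqrt\kappa$ for every team $h$. Hence a rule with cost $q$ and inflation $\kappa$ gives $\rho_m(q)^2\le\kappa$.*

The converse must cover learners that are biased, use outcomes to select instances, and shift effort between instances. Define
$$
L_m(q)=\begin{cases}(1+\sqrt{m-1})^2/q,& q\le1+\sqrt{m-1},\\[2pt] 1+(m-1)/(q-1),& q\ge1+\sqrt{m-1}.\end{cases}
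$$

**Lemma 3 (Lower Bound).** *For all $m\ge2$ and $q>0$, $\rho_m(q)^2\ge L_m(q)$.*

Together, the lemmas give our main result.

**Theorem 1 (Price of Private Information).** *For every $m\ge2$,*
$$\rho_m(m)=\sqrt2.$$
*For every $q>0$,*
$$1+\frac{m-1}{q}\le L_m(q)\le\rho_m(q)^2\le1+\frac{2m}{q}.$$
*Moreover, $\rho_m(2m-1)^2=3/2$, and $\rho_2(q)^2=4/q$ for all $q\le2$. For fixed $m$ and $q\to\infty$,*
$$\rho_m(q)^2=1+\frac{m-1}{q}+O(q^{-3/2}).$$

Thus asking until someone agrees is exactly optimal at its budget. The upper bounds also cover ordinary policy learning, which is the case $\Phi=\{0\}$.

The simulation uses $\nu$. We next analyze HAI-SO, which does not. Identify $h$ with the function $(\phi,a_0,\dots,a_{m-1})$ into Euclidean space $\mathbb R^{m+1}$. With $\mathcal N$ denoting covering numbers and $Q$ ranging over finitely supported laws, let
$$\mathcal E(\mathcal H)=\int_0^1\sup_Q\sqrt{1+\log\mathcal N(\epsilon,\mathcal H,L_2(Q))}\,d\epsilon.$$

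**Assumption 2.** *$\mathcal H$ is countable, $\mathcal E(\mathcal H)<\infty$, and $V=\sum_t\mathbb E[1/e_t]<\infty$.*

Countability only avoids measurability issues. Let $\mathcal P_b(\nu)\subset\mathcal P(\nu)$ contain the populations with $|Y(t)|,|S|\le1$, and let $R^{\rm or}_{n,b}$ be the oracle's minimax regret over this smaller set.

**Theorem 2 (Model-Free Learning).** *Under Assumptions 1 and 2, the output $\hat h$ of HAI-SO satisfies, for a universal constant $K$ and all $n$,*
$$\sup_{P\in\mathcal P_b(\nu)}\mathbb ER(\hat h)\le K\,\mathcal E(\mathcal H)\sqrt{V/n}.$$
*Furthermore, for each such $\nu$ and $\mathcal H$,*
$$\limsup_{n\to\infty}\sqrt n\sup_{P\in\mathcal P_b(\nu)}\mathbb ER(\hat h)\ \le\ 6\,\liminf_{n\to\infty}\sqrt n\,R^{\rm or}_{n,b}(\nu,\mathcal H).$$

The first bound recovers the $n^{-1/2}$ rate of Gao et al. (2023) without unconfoundedness or conditions on fitted models. The second shows that the dependence on the particular profile and class is optimal up to a constant. Appendix B gives a model-free guarantee that allows $V=\infty$.

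## 4. A fixed panel may not be enough

Since two opinions per instance suffice on average for binary decisions, one might simply give every instance to two reviewers. A stylized example shows that this fails.

Take $m=2$, no covariates, zero cost, and rewards in $[-1,1]$. The choice is between using humans on every instance and always taking action 1. Consider all populations satisfying Assumption 1 with $\eta\le e_1\le1-\eta$, where $0<\eta<1/2$. Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$.

**Theorem 3 (Bounded Panels).** *Among learners that request at most $k$ opinions on any one instance, the minimax regret is at least*
$$\frac{1}{2\,\mathsf T_{k+1}\big(1/(1-2\eta)\big)}$$
*for every $n$, and it converges to this value as $n\to\infty$. The lower bound holds even if $\nu$ is known.*

For $\eta=0.1$, the limit is $1/(2^{k+1}+2^{-k-1})$.

| Design | Limiting minimax regret |
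|---|---|
| Logs only | 0.400 |
| At most 2 opinions per instance | 0.123 |
| At most 5 opinions per instance | 0.016 |
| Ask until someone agrees (2 on average) | 0 |

**Why does the panel fail?** A panel of size $k$ can weight outcomes only by polynomials of degree at most $k$ in $e_1$, whereas the required weight is $1/e_1$. Confounding can align with the approximation error, and more instances do not reduce that error.

## 5. Practical Managerial Insight

**Keep the case material.** Private information need not be coded into features. It is enough that another worker can see it again.

**Budget reviews on average.** The average number of opinions in Theorem 1 does not grow with the size of the workforce, the strength of confounding, or the rarity of an action. Individual instances with unusual decisions must be allowed many more.

**Expect diminishing returns.** For binary decisions, two opinions per instance leave the minimax regret at most 42% above the oracle's, and three leave it at most 23% above. Beyond this, little remains to be gained from further reviews.

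## 6. Conclusions and Future Work

The workforce that confounds a log can also correct it. At an average of one opinion per available action, the worst-case price of not seeing its private information is exactly $\sqrt2$.

The analysis has limitations. It is theoretical, and Assumption 1 needs field validation. If reviewers choose $t$ with probability $\tilde e_t>0$ rather than $e_t$, then (2) targets $\mathbb E[a_t(X)Y(t)e_t/\tilde e_t]$ for that action. Information that cannot be shown to a reviewer therefore remains a source of bias. In addition, our oracle must learn the cost distribution, and we make no comparison with an oracle that knows it.

Two mathematical questions remain open: the exact value of $\rho_m(q)$ at the other budgets, and whether a learner that does not know $\nu$ can replace the constant 6 in Theorem 2 by $\sqrt2$.

## References

Bennett A, Kallus N (2019) Policy evaluation with latent confounders via optimal balance. *NeurIPS*.

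DeGroot MH (1959) Unbiased sequential estimation for binomial populations. *Annals of Mathematical Statistics* 30.

Gabbianelli G, Neu G, Papini M (2024) Importance-weighted offline learning done right. *ALT*.

Gao R, Saar-Tsechansky M, De-Arteaga M (2023) Learning complementary policies for human-AI teams. arXiv:2302.02944.

Gao R, Yin M (2023) Confounding-robust deferral policy learning. arXiv:2310.08824.

Gill RD, Levit BY (1995) Applications of the van Trees inequality: A Bayesian Cramér-Rao bound. *Bernoulli* 1.

Kallus N, Zhou A (2021) Minimax-optimal policy learning under unobserved confounding. *Management Science* 67.

Korn EL, Baumrind S (1998) Clinician preferences and the estimation of causal treatment differences. *Statistical Science* 13.

Lee S, Weidner M (2021) Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.

Ma C, Zhu B, Jiao J, Wainwright MJ (2022) Minimax off-policy evaluation for multi-armed bandits. *IEEE Transactions on Information Theory* 68.

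Madras D, Pitassi T, Zemel R (2018) Predict responsibly: Improving fairness and accuracy by learning to defer. *NeurIPS*.

Miao W, Geng Z, Tchetgen Tchetgen EJ (2018) Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Neu G, Bartók G (2016) Importance weighting without importance weights. *JMLR* 17.

Pinsker MS (1980) Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission* 16.

Rosenbaum PR, Rubin DB (1983) The central role of the propensity score in observational studies for causal effects. *Biometrika* 70.

Sakhi O, Aouali I, Alquier P, Chopin N (2024) Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*.

van der Vaart AW, Wellner JA (1996) *Weak Convergence and Empirical Processes*. Springer.

Wang YX, Agarwal A, Dudík M (2017) Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*.

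Wilder B, Horvitz E, Kamar E (2020) Learning to complement humans. *IJCAI*.

Wu Y, Yang P (2019) Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.

Zhou Z, Athey S, Wager S (2023) Offline multi-action policy learning: Generalization and optimization. *Operations Research* 71.

## Appendix A. Proofs

### Proof of Proposition 1

Given $e$, let $\ell_t$ have law $\mathbb P(\ell_t=j\mid e)=je_t^2(1-e_t)^{j-1}$ for $j\ge1$, with $\ell_t=\infty$ if $e_t=0$. Then
$$
\mathbb P(T=t,N=j\mid e)=\frac{\mathbb P(\ell_t=j\mid e)}j,\qquad \mathbb E[1/\ell_t\mid e]=e_t,\qquad \mathbb E[\ell_t\mid e]=\frac2{e_t}-1. \tag{4}
$$

Couple the variables $1/\ell_t\in[0,1]$ one at a time, making each countermonotone with the sum of its predecessors. If the running sum ranges over an interval of length at most one, so does the new sum. Indeed, between any two values of the common uniform variable, its two parts change in opposite directions, each by at most one. The final sum has mean one, so $\sum_t1/\ell_t\le2$.

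Draw an instance from $P$, and draw $\ell$ from this coupling, independently of everything else given $e$. Assign action $t$ with probability $p_t=1/(3\ell_t)$, the human with probability $1/3$, and discard otherwise. The first identity in (4) also holds conditionally on $X$ and the potential rewards, so the records have the claimed law. ∎

### Proof of Lemma 1

Let $N_r$ be the number of opinions needed for $r$ agreements. Then $\mathbb E_pN_r=r/p$ and $p^2\mathbb E_p(N_r/r)^2=1+(1-p)/r$. Sums over $t$ below run over actions with $e_t>0$.

1. Take $W=N_r/r$. The cost is $\sum_te_t(r/e_t)\le mr$.

2. Take $W=N_1/f$ with probability $f$. Otherwise ask nobody and take $W=0$.

3. Ask one opinion. If it agrees, take $W=1$. Otherwise take $W=1+N_2/2$ using fresh opinions. Then $\mathbb E_pW=1/p$ and
$$p^2\mathbb E_pW^2=p^2+2p(1-p)+(1-p)\Big(1+\frac{1-p}2\Big)=\frac{3-p^2}2.$$
The cost is $1+2\sum_t(1-e_t)\le2m-1$.

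4. Ask $k=\lfloor\sqrt r\rfloor$ opinions and let $D$ count the disagreements. Put $M=\lceil r(D+1)/(k+1)\rceil$, and take $W=N_M/M$ using fresh opinions. Since $(1-p)\mathbb E_p[1/(D+1)]=(1-p^{k+1})/(k+1)$, the inflation is at most $1+1/r$. The cost is
$$k+\sum_t\mathbb E_{e_t}M\le k+m+\frac{r\{k(m-1)+m\}}{k+1}\le(m-1)r+m+2\sqrt r.\qquad∎$$

### Proof of Lemma 2

By construction,
$$(X,e',T,W)\overset d=(X,e,T,W). \tag{5}$$
In particular, $(X,e')\sim\nu$, $\mathbb P(T=t\mid X,e')=e'_t$, and $e'_T>0$ almost surely.

Given $(X,e,T)$, the pair $(W,e')$ is independent of $(Y,S)$. By (1) and Assumption 1, both $Y^2$ and $S^2$ therefore have conditional mean at most one given $(X,e,T,W,e')$. Using (5),
$$\mathbb E[Y'^2\mid X,e',T]\le\kappa^{-1}(e'_T)^2\,\mathbb E[W^2\mid X,e',T]\le1.$$
Also $\mathbb E[S'^2\mid X,e',T]\le1/\kappa\le1$.

Write $\mu_t(X,e)=\mathbb E[Y(t)\mid X,e]$ and define $P'$ as follows.

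- Draw $(X,e')\sim\nu$.
- Independently for each $t$ with $e'_t>0$, draw $Y'(t)$ from the law of $Y'$ given $(X,e',T=t)$. If $e'_t=0$, put $Y'(t)=\mu_t(X,e')/\sqrt\kappa$.
- Draw $T\sim e'$ independently of the potential rewards, and set $Y'=Y'(T)$.
- Draw $S'$ from its conditional law given $(X,e',T,Y')$.

Then $P'\in\mathcal P(\nu)$, and its oracle observation has the required law. Moreover,
$$
\begin{aligned}
\sqrt\kappa\,\mathbb E_{P'}[Y'(t)\mathbb 1\{e'_t>0\}\mid X]
&=\sqrt\kappa\,\mathbb E[\mathbb 1\{T=t\}Y'/e'_T\mid X]\\
&=\mathbb E[\mathbb 1\{T=t\}WY\mid X]
=\mathbb E[Y(t)\mathbb 1\{e_t>0\}\mid X].
\end{aligned}
$$
The corresponding identity for zero propensity holds by definition, because $(X,e')\overset d=(X,e)$. Finally, $\sqrt\kappa\,\mathbb E[S'\mid X]=\mathbb E[S\mid X]$. Hence $\theta_P=\sqrt\kappa\,\theta_{P'}$.

Run any oracle learner on the $n$ simulated observations. Its expected regret under $P$ equals $\sqrt\kappa$ times its expected regret as an oracle learner under $P'$. Taking the supremum over $P$ and the infimum over learners finishes the proof. ∎

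### Proof of Lemma 3

Put
$$f=\min\Big\{1,\frac q{1+\sqrt{m-1}}\Big\},\qquad\alpha=\frac1{(m-1)f},\qquad\beta=\frac1{q-f}.$$
Then $L:=L_m(q)=(m-1)(\alpha+\beta)$, and
$$(m-1)\alpha^2u+\beta^2(q-u)\le\alpha+\beta\quad\text{for }u\in[0,1]. \tag{6}$$
To see (6), note that equality holds at $u=f$. The slope in $u$ is zero if $f<1$ and nonnegative if $f=1$.

We also use the constant $c_*=\max_{s>0}\{s-s^2/\sqrt{1+s^2}\}$. Taking $s=3/4$ gives $c_*\ge0.3$.

**Step 1: The profile and the class.** Let $X$ be uniform on $\{1,\dots,d\}$. Independently, draw a uniform "usual action" $A$ and independent fair signs $B_t$. For small $\eta>0$, set
$$e_t=\eta+\eta^2B_t\quad(t\ne A),\qquad e_A=1-\sum_{t\ne A}e_t\ge\tfrac12.$$
Let $\Pi$ contain only the uniform policy. Let $\Phi$ contain the routers $\phi_v(x)=(1-v_x)/2$ with $v\in\mathbb R^d$ and $\|v\|\le1$. The regret is then
$$R(v)=\tfrac12\big(\|\tau\|-\langle v,\tau\rangle\big),\qquad \tau_x=\mathbb E\Big[\mathbb 1\{X=x\}\Big(\frac1m\sum_tY(t)-S\Big)\Big].$$

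**Step 2: The oracle's regret.** Let $\hat\tau_x$ be the sample mean of $\mathbb 1\{X=x\}(Y/(me_T)-S)$, and let $\xi=\hat\tau-\tau$. Throughout $\mathcal P(\nu)$, we have $\mathbb E\|\xi\|^2\le V_\eta/n$ and $\mathbb E\langle\xi,v\rangle^2\le V_\eta/(nd)$ for unit vectors $v$, where
$$V_\eta=\Big(1+\frac1m\Big(\sum_t\mathbb E[1/e_t]\Big)^{1/2}\Big)^2\sim\frac{m-1}{m^2\eta}\quad\text{as }\eta\to0.$$

Take $\hat v=\hat\tau/\|\hat\tau\|$, with $\hat v=0$ if $\hat\tau=0$. For $\tau\neq0$, split $\xi=\xi_\parallel+\xi_\perp$ along and across $\tau$. Apply the inequality $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$ to $x=\hat\tau$ and $y=\tau+\xi_\perp$. It gives
$$\langle\hat v,\tau\rangle\ge\frac{\|\tau\|^2}{\sqrt{\|\tau\|^2+\|\xi_\perp\|^2}}-2\|\xi_\parallel\|,$$
which also holds when $\hat\tau=0$. Jensen's inequality yields
$$2R_n^{\rm or}\le\sqrt{V_\eta/n}\,\big(c_*+2/\sqrt d\big). \tag{7}$$

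**Step 3: A family of populations.** For $\lambda\in\mathbb R^d$ near zero, let $S=Y$. Given $(X,e)$, let the $Y(t)$ be independent signs with means $\lambda_Xz_t$, where
$$z_t=\mathbb 1\{t\ne A\}\,(\alpha+\beta-\beta B_t/\eta).$$
We have $\mathbb Ez_t=L/m$ and $\mathbb P(A\ne T\mid T)=(m-1)\eta$.

Given $A$, $T\ne A$, and the signs other than $B_T$, the sign $B_T$ has mean $\eta$. Hence $z_T$ has conditional mean $\alpha$. It follows that
$$\tau=\gamma\lambda/d,\qquad\gamma=L/m-(m-1)\eta\alpha,$$
and $\gamma>0$ for small $\eta$.

**Step 4: Information in an adaptive design.** Fix a learner with budget $q$. Say that an instance is *opened* just before its first opinion. Enlarge the transcript by revealing $A$ and the signs $(B_t)_{t\notin\{A,T\}}$ at that moment. Let $I_x(\lambda)$ be the Fisher information of this transcript for $\lambda_x$.

Relative to $\lambda=0$, the complete-data likelihood is $\prod_i(1+\lambda_{X_i}Y_iz_{i,T_i})$. The transcript likelihood is its conditional expectation under $\lambda=0$, which is a polynomial in $\lambda$. Its score for $\lambda_x$ is
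$$\sum_{i:X_i=x}\mathbb E_\lambda[g_i\mid\text{transcript}],\qquad g_i=\frac{Y_iz_{i,T_i}}{1+\lambda_{X_i}Y_iz_{i,T_i}}.$$

As the transcript unfolds, these conditional expectations are bounded martingales. The instances remain independent given the history, so each new observation changes only its own instance's term. By orthogonality of martingale increments, $\sum_xI_x(\lambda)$ is the sum of the following contributions. Here $o(1)$ refers to $\|\lambda\|_\infty\to0$ at fixed $\eta$, uniformly over histories and learners.

*The log.* For each $x$, the initial terms are independent and centered. At $\lambda=0$, $\mathbb E[g\mid X,T,Y]=Y(m-1)\eta\alpha$. Each instance thus contributes $(m-1)^2\eta^2\alpha^2+o(1)$.

*An opening.* At $\lambda=0$, the updated mean of $g$ is $Y\alpha\mathbb 1\{A\ne T\}$. The conditional variance of the increment is therefore at most $(m-1)\eta\alpha^2+o(1)$.

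*An opinion.* If $T=A$, then $g=0$ and the contribution is zero. Otherwise $g$ is affine in $B_T$, with slope of magnitude $\beta/\eta+o(1)$.

Let $M$ be the current conditional mean of $B_T$. Answer $j$ has probability $c_j+b_jB_T$, where $c_j$ is known, $b_T=\eta^2$, $b_A=-\eta^2$, and all other $b_j$ vanish. By Bayes' rule, this answer changes $M$ by $b_j(1-M^2)/(c_j+b_jM)$. The conditional variance of the change in $M$ is at most
$$\sum_j\frac{b_j^2}{c_j+b_jM}\le\eta^4\Big(\frac1{\eta(1-\eta)}+2\Big).$$
The opinion thus contributes at most $\beta^2\eta(1+O(\eta))+o(1)$.

Let $nu_1$ be the expected number of opened instances, and let $nu_2$ be the expected number of opinions on instances with $T\ne A$. Each opened instance with $T=A$ uses at least one opinion. The log contains $n(m-1)\eta$ instances with $T\ne A$ in expectation. Therefore
$$u_1\le1,\qquad u_1+u_2\le q+(m-1)\eta.$$
Adding the contributions and applying (6), we obtain, for all sufficiently small $\|\lambda\|_\infty$,
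$$\sum_xI_x(\lambda)\le nJ,\qquad J=\eta(\alpha+\beta)+K'\eta^2, \tag{8}$$
where $K'$ depends only on $m$ and $q$.

**Step 5: From information to regret.** Let $\zeta_1,\dots,\zeta_d$ be independent, with a common smooth, symmetric, compactly supported density. Denote its variance by $s^2$ and its Fisher information by $\iota<\infty$. Use the prior $\lambda=\sqrt{d/(nJ)}\,\zeta$. For large $n$, (8) holds throughout its support.

The van Trees inequality bounds the Bayes squared error below by the reciprocal of the sum of the mean Fisher information and the prior's Fisher information. Apply it to each coordinate with the others fixed, and average using Jensen's inequality. For the posterior mean $\bar\lambda$ given the enlarged transcript,
$$\mathbb E\|\lambda-\bar\lambda\|^2\ge\sum_x\frac1{\mathbb EI_x+\iota nJ/d}\ge\frac{d^2}{nJ(1+\iota)}.$$
Consequently, $\mathbb E\|\bar\lambda\|^2\le\frac{d^2}{nJ}\big(s^2-\frac1{1+\iota}\big)$. Every output satisfies $\mathbb E\langle\hat v,\lambda\rangle\le\mathbb E\|\bar\lambda\|$, so
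$$2R_n^q\ge\frac\gamma{\sqrt{nJ}}\left(\frac{\mathbb E\|\zeta\|}{\sqrt d}-\sqrt{s^2-\frac1{1+\iota}}\right). \tag{9}$$

Divide (9) by (7) and let $d\to\infty$, taking $n$ large enough for each $d$. Then $\mathbb E\|\zeta\|/\sqrt d\to s$. Smooth truncations of a Gaussian, rescaled to variance $s^2$, make $\iota$ arbitrarily close to $1/s^2$. For the maximizing $s$, the bracket in (9) therefore approaches $c_*$. Thus
$$\rho_m(q)^2\ge\frac{\gamma^2}{JV_\eta}\ \xrightarrow[\eta\to0]{}\ \frac{L^2/m^2}{\frac L{m-1}\cdot\frac{m-1}{m^2}}=L.\qquad∎$$

### Proof of Theorem 1

The lower bounds follow from Lemma 3 and $L_m(q)=1/f+(m-1)/(q-f)\ge1+(m-1)/q$.

For the general upper bound, apply Lemma 2 with rule 2 of Lemma 1 if $q\le m$. Otherwise use rule 1 with $r=\lfloor q/m\rfloor\ge q/(2m)$.

The values $L_m(m)=2$, $L_m(2m-1)=3/2$, and $L_2(q)=4/q$ for $q\le2$ are matched by rules 1, 3, and 2, respectively. For large $q$, rule 4 permits $r=q/(m-1)-O(\sqrt q)$, which gives the expansion. ∎

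### Proof of Theorem 2

We use two results from van der Vaart and Wellner (1996). They concern the empirical process $\mathbb G_n$ of a countable class with envelope $F$ and finite uniform entropy integral $\mathcal E$.

- *Theorem 2.14.1.* The $L_2$ norm of $\sup|\mathbb G_n|$ is at most a universal multiple of $\mathcal E\|F\|_2$.
- *Theorem 2.8.3.* If $F^2$ is uniformly integrable over a family of laws $P$, then $\mathbb G_n$ converges to the $P$-Brownian bridge in bounded-Lipschitz distance, uniformly over that family.

**Upper bounds.** Since $V<\infty$, all propensities are positive and $\mathbb EG_h=\theta(h)$. Comparing $\hat h$ with any fixed team and taking expectations gives
$$\sqrt n\,\mathbb ER(\hat h)\le\mathbb E\sup_h\mathbb G_nG_h+n^{-1/2}.$$
The envelope $F=\sqrt{1+N^2}$ satisfies $\mathbb EF^2\le2V$ and $|G_h-G_{h'}|\le F\|h(X)-h'(X)\|$. Reweighting $Q$ by $F^2$ shows that the score class has entropy integral at most $\mathcal E(\mathcal H)$. This proves the first claim.

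Let $\mathbb H$ be the Hilbert space of square-integrable $\mathbb R^2$-valued functions of $(X,e,T)$. Define
$$\omega_h=\big(\phi(X),\,a_T(X)/e_T\big),\qquad w=\mathbb E\sup_h\mathbb W(\omega_h),$$
where $\mathbb W$ is an isonormal Gaussian process on $\mathbb H$. Since $e_T^2\,\mathbb E[N^2\mid X,e,T]\le2$,
$$\|G_h-G_{h'}\|_2\le\|\phi-\phi'\|_2+\sqrt2\,\|(a_T-a'_T)/e_T\|_2\le\sqrt3\,\|\omega_h-\omega_{h'}\|_{\mathbb H}.$$

The law of $F$ depends only on $\nu$. By the two cited results, $\mathbb E\sup_h\mathbb G_nG_h$ converges to its Gaussian counterpart uniformly over $\mathcal P_b(\nu)$. The Sudakov–Fernique inequality bounds that counterpart by $\sqrt3\,w$.

**Oracle lower bound.** Choose an orthonormal basis $(\psi_j)$ of $\mathbb H$ consisting of bounded functions, and keep its first $k$ elements. For $b$ in a ball $\mathbb B\subset\mathbb R^k$ and large $n$, let $(S,Y)$ be conditionally independent signs given $(X,e,T)$, with mean vector $n^{-1/2}\sum_jb_j\psi_j$. This defines a population in $\mathcal P_b(\nu)$ with
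$$\sqrt n\,\theta(h)=\langle b,\omega_h^k\rangle,$$
where $\omega_h^k$ lists the first $k$ coefficients of $\omega_h$. The function $H(b)=\sup_h\langle b,\omega_h^k\rangle$ is Lipschitz and positively homogeneous.

A Taylor expansion shows that, under $b=0$, the likelihood ratio is
$$\Lambda_n(b)=\exp\{\langle b,\xi_n\rangle-\|b\|^2/2+o_P(1)\}$$
uniformly on $\mathbb B$, where $\xi_n\Rightarrow\xi\sim N(0,I_k)$. Its second moment is bounded uniformly in $n$ and $b\in\mathbb B$. Averaging the regret against the restriction of $\Gamma=N(0,s^2I_k)$ to $\mathbb B$ gives
$$\sqrt n\,R_{n,b}^{\rm or}\ge\int_{\mathbb B}H\,d\Gamma-\mathbb E_0H\Big(\int_{\mathbb B}b\,\Lambda_n(b)\,d\Gamma(b)\Big).$$

Let $n\to\infty$, using uniform integrability, and then let $\mathbb B\uparrow\mathbb R^k$. With $w_k=\mathbb EH(\xi)$, the first term becomes $sw_k$. The inner integral in the second term becomes $s^2\xi/(1+s^2)$ times the density ratio of $N(0,(1+s^2)I_k)$ to $N(0,I_k)$ at $\xi$. By homogeneity, the second term becomes $s^2w_k/\sqrt{1+s^2}$.

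Finally, $\sup_kw_k\ge w$, because the projected Gaussian process converges in $L_2$ on every finite set of teams. Taking $s=3/4$ gives $\liminf\sqrt n\,R_{n,b}^{\rm or}\ge0.3\,w$. The claim follows from $\sqrt3/0.3<6$. ∎

### Proof of Theorem 3

Let $\Delta=1/\mathsf T_{k+1}(1/(1-2\eta))$ and
$$Q(p)=\Delta\,\mathsf T_{k+1}\Big(\frac{1-2p}{1-2\eta}\Big).$$
Then $Q(0)=1$ and $|Q|\le\Delta$ on $[\eta,1-\eta]$. There are points $\eta=p_0<\dots<p_{k+1}=1-\eta$ with $Q(p_j)=(-1)^j\Delta$.

**Lower bound.** The Lagrange weights $c_j=\prod_{i\ne j}p_i/(p_i-p_j)$ have sign $(-1)^j$. They satisfy $\sum_jc_jg(p_j)=g(0)$ for all polynomials $g$ of degree at most $k+1$. Taking $g=Q$ gives $\Delta\sum_j|c_j|=1$.

Let $e_1=p_j$ with probability $\Delta|c_j|$. Define two populations with this common profile by $Y(0)=0$ and $Y(1)=\pm(-1)^j$. Then
$$\mathbb EY(1)=\pm\Delta,\qquad\mathbb E[Y(1)\,e_1\,g(e_1)]=0\quad\text{whenever }\deg g\le k.$$
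Given $T=1$ and any pattern of $k$ opinions, $Y$ is therefore a fair sign in both populations. The two observable laws coincide, and the human value is zero in both. Any learner's two expected regrets sum to $\Delta$, so one of them is at least $\Delta/2$.

**Upper bound.** The polynomial $(1-Q(p))/p$ has degree $k$, so its value at $e_1$ has a bounded unbiased estimator $W$ based on $k$ opinions. The sample mean $\hat\delta$ of $TWY-Y$ estimates $\delta=\mathbb EY(1)-\mathbb EY$ with bias at most $\Delta$ and standard deviation $O(n^{-1/2})$.

Automate with probability $(\hat\delta+\Delta)/(2\Delta)$, clipped to $[0,1]$. Uniformly over populations, the expected regret is at most
$$|\delta|\Big(1-\frac{|\delta|}{2\Delta}\Big)_++O(n^{-1/2})\le\frac\Delta2+O(n^{-1/2}).\qquad∎$$

## Appendix B. No Overlap

Theorem 1 allows zero propensities but uses $\nu$. Here we give a guarantee that needs neither overlap nor $\nu$. It applies logarithmic smoothing (Sakhi et al. 2024) to the scores (2), and its form follows Gabbianelli et al. (2024).

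**Proposition 2.** *Suppose Assumption 1 holds, $Y(t),S\in[0,1]$, and $\mathcal H$ is finite. For $\varepsilon>0$, let $\hat h$ maximize $\sum_i\log(1+\varepsilon G_{h,i})$. Then, for every $h\in\mathcal H$,*
$$\theta(h)-\mathbb E\theta(\hat h)\le\frac{\log|\mathcal H|}{n\varepsilon}+\varepsilon+\mathbb E\sum_ta_t(X)\frac{2\varepsilon}{e_t+2\varepsilon}.$$

Only the actions that the comparison team automates enter the last term. It vanishes when that team uses humans alone.

*Proof.* Rewards are nonnegative, so $\mathbb EG_h\le\theta(h)$. Thus $D_h=\sum_i\log(1+\varepsilon G_{h,i})-n\varepsilon\theta(h)$ satisfies $\mathbb E\exp(D_h)\le1$, and $\mathbb E\max_hD_h\le\log|\mathcal H|$. By the definition of $\hat h$,
$$\mathbb E\theta(\hat h)\ge\varepsilon^{-1}\mathbb E\log(1+\varepsilon G_h)-\frac{\log|\mathcal H|}{n\varepsilon}.$$
Since $\phi S+a_TY\le1$, concavity and $\log(1+x)\ge x/(1+x)$ give
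$$\varepsilon^{-1}\log(1+\varepsilon G_h)\ge(1-\varepsilon)\phi S+a_TY\frac N{1+\varepsilon N}.$$
By (4) and Jensen's inequality,
$$\mathbb E\Big[\frac{\mathbb 1\{T=t\}N}{1+\varepsilon N}\,\Big|\,X,e\Big]=\mathbb E\Big[\frac1{1+\varepsilon\ell_t}\,\Big|\,e\Big]\ge\frac{e_t}{e_t+2\varepsilon}.$$
Given $(X,e)$, the pair $(T,N)$ is independent of $Y(t)\in[0,1]$. Combining the three displays proves the claim. ∎
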